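# The Optimal Posterior Kernel by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel regression (KR), the kernel may be allowed to depend on the training labels. Simon (2022) showed that the posterior second moment of the target is then an optimal kernel, because KR with it returns the posterior mean. This note gives a simpler proof, which computes neither the kernel matrix nor its pseudoinverse. The functions available to KR are the multiples of the posterior mean, and only one of them fits the data. The argument also exposes a necessary exception to the original statement: if every label is zero, KR returns zero whatever the kernel.

## 1 Introduction

The best kernel for a regression problem depends on what is known when the kernel is chosen. Before any data are seen, the best choice is the prior second moment of the target (Jacot et al., 2020; Simon, 2022, Proposition 1). For a centered Gaussian prior, this choice already makes KR return the posterior mean (see Kanagawa et al., 2018). Motivated by kernel learning in neural networks, Simon (2022, Proposition 2) showed that the *posterior* second moment does so for an arbitrary prior.

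Simon's proof, the only earlier one we know of, is a short calculation with the pseudoinverse of a rank-one matrix. Here we replace that calculation by a uniqueness argument. We keep Simon's starting observation, that training values can be pulled out of a posterior expectation. We combine it with the standard description of a kernel interpolant as a combination of kernel sections that fits the data (Wendland, 2005; Mahsereci and Karvonen, 2026, Section 2.3.2). Neither ingredient is new, and both are proved below.

Section 2 fixes the setting. Section 3 gives the proof, treats the exceptional case, and compares the two arguments. Section 4 concludes.

## 2 Preliminaries

A target $f:\mathbb R^d\to\mathbb R$ is drawn from a prior $\mu_f$. Independently of $f$, training inputs $\mathcal X=(x_1,\dots,x_n)$ and a test input $x$ are drawn i.i.d. from $\mu_x$. We observe $\mathcal D=(\mathcal X,\mathcal Y)$, where $\mathcal Y$ is the column of labels $y_i=f(x_i)$. A function $h$ *fits the data* if $h(x_i)=y_i$ for all $i$.

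We write $\mathbb E_{\mathcal D}$ for expectation under the posterior of $f$, which is concentrated on functions that fit the data. Posterior second moments are taken to be finite, as they must be for the kernel below to exist. A predictor $g$ may depend on $\mathcal D$ in any measurable way, and its risk is

$$
\mathcal E(g)=\mathbb E\big[(g(x)-f(x))^2\big].
$$

We average over $f$, $\mathcal X$ and $x$. The proofs are unchanged if $\mathcal X$ is held fixed.

Given a kernel $K$, let $\mathbf K_{ij}=K(x_i,x_j)$, and let $\mathbf K^+$ be the Moore–Penrose pseudoinverse. KR returns the following combination of the *sections* $K(\cdot,x_i)$:

$$
\hat f=\sum_{i=1}^n a_i\,K(\cdot,x_i),\qquad \mathbf a=\mathbf K^+\mathcal Y. \tag{1}
$$

We use one familiar property of this rule:

> $(*)$ If some combination of the sections fits the data, then so does $\hat f$.

Indeed, a combination with coefficients $\mathbf b$ fits the data exactly when $\mathbf K\mathbf b=\mathcal Y$. In that case $\mathbf K\mathbf a=\mathbf K\mathbf K^+\mathbf K\mathbf b=\mathcal Y$, because $\mathbf K\mathbf K^+\mathbf K=\mathbf K$ is part of the definition of the pseudoinverse (Penrose, 1955).

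## 3 The Posterior Kernel

### 3.1 Optimality

Define the posterior mean and the *posterior kernel* by

$$
m(x)=\mathbb E_{\mathcal D}[f(x)],\qquad K_{\rm post}(x,x')=\mathbb E_{\mathcal D}[f(x)f(x')].
$$

The following is Simon's result. The condition $\mathcal Y\ne0$ is used tacitly in the original proof, and Section 3.2 shows that it cannot be dropped.

**Proposition 1 (Optimality of the posterior kernel).** *Whenever $\mathcal Y\neq0$, KR with $K_{\rm post}$ returns $m$. No predictor, however it depends on $\mathcal X$ and $\mathcal Y$, has smaller risk than $m$.*

**Proof of Proposition 1.** Under the posterior, $f(x_i)$ is the constant $y_i$. Hence $m$ fits the data and

$$
K_{\rm post}(\cdot,x_i)=y_i\,m. \tag{2}
$$

Since some $y_i$ is nonzero, the combinations of the sections are exactly the multiples of $m$, and $m$ is the only one of these that fits the data. By $(*)$, $\hat f=m$.

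The second assertion follows by averaging the usual expansion

$$
\mathbb E_{\mathcal D}\big[(g(x)-f(x))^2\big]=(g(x)-m(x))^2+\mathbb E_{\mathcal D}\big[(m(x)-f(x))^2\big], \tag{3}
$$

whose cross term vanishes by the definition of $m$. $\square$

**Remark.** Simon also allows the inputs to be correlated with the target, and the test distribution to differ from the training distribution. The same proof covers these extensions (Appendix A).

### 3.2 Vanishing Labels

If $\mathcal Y=0$, Equation 1 gives $\hat f=0$ for every kernel, although $m$ need not vanish. For example, let $n=d=1$, let $\mu_x$ be uniform on $\{0,1\}$, and let the prior put all its mass on $f(x)=x$. Then $m=f$ has risk zero. But on the event $\{x_1=0,\ x=1\}$, KR predicts $0$ while the target is $1$. Every choice of kernel therefore has risk at least $1/4$.

So the statement without the condition on $\mathcal Y$ is false. The next proposition says exactly what holds without it.

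**Proposition 2 (Arbitrary labels).** *The kernel $K_{\rm post}$ minimizes the risk of KR among all data-dependent kernels, and its predictor satisfies*

$$
\mathcal E(\hat f)=\mathcal E(m)+\mathbb E\big[\mathbf 1_{\{\mathcal Y=0\}}\,m(x)^2\big]. \tag{4}
$$

**Proof of Proposition 2.** When $\mathcal Y\ne0$, KR with $K_{\rm post}$ returns $m$, which minimizes Equation 3. When $\mathcal Y=0$, all kernels return the same function, namely zero. This proves the first claim. Averaging Equation 3 with $g=\hat f$ gives Equation 4. $\square$

In particular, KR with $K_{\rm post}$ is optimal among *all* predictors whenever the event $\mathcal Y=0$ has probability zero.

### 3.3 Discussion

**Comparison with the original proof.** Simon evaluates the kernel on train–train and test–train pairs, and assembles the values into the matrix $\mathcal Y\mathcal Y^\top$ and the row $m(x)\mathcal Y^\top$. These are substituted into the KR formula, and the result is simplified with the identity $\mathcal Y^\top(\mathcal Y\mathcal Y^\top)^+\mathcal Y=1$, whose verification is left to the reader. This identity is the step that fails at $\mathcal Y=0$.

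The proof above needs only the test–train evaluation, which is Equation 2. The two matrix formulas, the substitution and the rank-one identity are all replaced by $(*)$, a one-line property that KR has for every kernel. The final step from posterior mean to minimal risk is common to both proofs. The original is already short, so the saving is in computation more than in length.

**Other fitting rules.** The proof uses only that the learner chooses a combination of the sections and obeys $(*)$. It therefore applies verbatim if the coefficients minimize any nonnegative training loss that vanishes exactly at a perfect fit, such as the absolute error. No formula for the minimizer is needed.

**Other kernels.** The proof uses the kernel only through the fact that its sections span the multiples of $m$. The rank-one kernel $m(x)m(x')$ has the same sections, so it is optimal too. On the training set, both kernels reduce to the ideal matrix $\mathcal Y\mathcal Y^\top$ of Cristianini et al. (2001).

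## 4 Conclusions

The posterior kernel confines KR to the line through the posterior mean, and a single nonzero label selects the correct point on that line. If there is no nonzero label, all kernels make the same prediction. The posterior kernel is thus always an optimal kernel, and Equation 4 gives its exact excess risk over the best unrestricted predictor.

## References

- N. Cristianini, J. Shawe-Taylor, A. Elisseeff, and J. Kandola. On kernel-target alignment. *Advances in Neural Information Processing Systems*, pages 367–373, 2001.
- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel. Kernel alignment risk estimator: Risk prediction from training data. *Advances in Neural Information Processing Systems*, 2020.
- M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.
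- M. Mahsereci and T. Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.
- R. Penrose. A generalized inverse for matrices. *Proceedings of the Cambridge Philosophical Society*, 51:406–413, 1955.
- J. B. Simon. On kernel regression with data-dependent kernels. arXiv:2209.01691, 2022.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A General Sampling

Let $(f,\mathcal X,x)$ now have an arbitrary joint law. This includes all the settings in Appendix B of Simon (2022). The test input may carry information about $f$, so we follow Simon in conditioning on it as well:

$$
m_{\rm gen}(x)=\mathbb E[f(x)\mid\mathcal D,x],\qquad K_{\rm gen}(x,x')=\mathbb E[f(x)f(x')\mid\mathcal D,x].
$$

Conditional laws are determined only up to null sets. As is implicit in the original, we use versions that, for every $x$, have finite second moments and are concentrated on functions that fit the data.

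**Proposition 3.** *Propositions 1 and 2 hold in this setting, with $m_{\rm gen}$ and $K_{\rm gen}$ in place of $m$ and $K_{\rm post}$.*

**Proof of Proposition 3.** Under each conditional law, $f(x_i)=y_i$. Hence $m_{\rm gen}$ fits the data and $K_{\rm gen}(\cdot,x_i)=y_i\,m_{\rm gen}$. If $\mathcal Y\ne0$, then $m_{\rm gen}$ is the unique combination of the sections that fits the data, so $\hat f=m_{\rm gen}$ by $(*)$. The kernel $K_{\rm gen}$ need not be symmetric, but the proof of $(*)$ did not use symmetry. If $\mathcal Y=0$, every kernel again gives $\hat f=0$. Equation 3 holds with expectations conditioned on $(\mathcal D,x)$, and the risk statements follow by averaging it as before. $\square$
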